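\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bits}{\{0,1\}}
\newcommand{\rej}{\mathrm{rej}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Com}{\mathrm{Com}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Cor}{\mathrm{Cor}}
\newcommand{\Open}{\mathrm{Open}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Spot-checking a debate costs only a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-examination lets the judge of a debate check a computation of size $s$ by reading about $\log s$ bits. Probabilistically checkable debates reduce this to a constant, but make the debate longer: the previous best length was $s\cdot\polylog(s)$, due to Drucker.

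We prove a PCP theorem of linear length for debates. Every debate whose verifier is a circuit of size $s$ can be converted into a debate of length $O(s)$ whose verifier reads $O(1)$ bits. The conversion is explicit, has perfect completeness, allows any number of rounds, and preserves the efficiency of the honest debaters. For circuit satisfiability it uses three messages, and the challenger writes only $O(\log s)$ bits. The same statement without the challenger is the open problem of linear-length PCPs. Our bound is optimal for every Boolean function $f$ that depends on all its variables: counting the encoded input, the shortest constant-query debate for $f$ has length $\Theta(2^{DQC(f)})$, where $DQC$ is debate query complexity.
\end{abstract}

\section{Introduction}

In AI safety via debate \cite{ICA,BIP}, two capable models argue before a judge who can examine very little of what they say. Such a protocol has two basic costs: how much the judge must read, and how much the debaters must write. We would like the first to be independent of the size of the task, and the second to be proportional to it.

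Each goal can be met separately. Brown-Cohen, Irving, Marshall, Newman, Piliouras and Szegedy \cite{DQC} define the \emph{debate query complexity} $DQC(f)$ as the number of bits that a deterministic judge needs to read. They show that \emph{cross-examination} handles a verifier circuit of size $s$ with a transcript of length $O(s)$ and $\log s+O(1)$ queries. Alice writes the value of each gate, Bob names a faulty one, and the judge inspects it. Nearly all of the queries go to reading Bob's pointer. In the other direction, Condon, Feigenbaum, Lund and Shor \cite{CFLS} showed that a randomised judge who knows the input needs only $O(1)$ bits of a transcript of length $\poly(s)$. Drucker \cite{Drucker} reduced the length to $s\cdot\polylog(s)$.

Both constant-query constructions end with a debater writing a probabilistically checkable proof (PCP), and so they inherit its overhead. The shortest constant-query PCPs for circuits long had length $s\cdot\polylog(s)$ \cite{BS,Dinur}. Gay and Jeronimo \cite{GJ} recently reached $O(s\log s)$, and linear length remains open. It is known with $s^{\varepsilon}$ queries \cite{BKKMS}, and for interactive oracle proofs \cite{BCGRS,RR}. The verifier of an interactive oracle proof, however, knows the challenges and uses them to decide where to look. A constant-query judge cannot read even one pointer.

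We show that both goals can be met at once.

\begin{theorem*}
A debate whose verifier is a circuit of size $s$ can be converted, in polynomial time, into a debate of length $O(s)$ whose verifier tosses $\log s+O(1)$ coins and reads $O(1)$ bits of the transcript non-adaptively. If Alice wins the original debate, she can make the new verifier accept with probability $1$. Otherwise Bob can make it reject with probability at least $2/3$.
\end{theorem*}

Here the input is known to the verifier, as in \cite{CFLS,Drucker}. The full statement (Theorem~\ref{thm:main}) also covers inputs that must be queried. The new strategies run in randomised polynomial time given access to the old ones, so the theorem applies to computationally bounded debaters. For circuit satisfiability the debate is a single cross-examination: Alice writes $O(s)$ bits, Bob writes $O(\log s)$ bits, and Alice replies with $O(s)$ bits (Theorem~\ref{thm:three}).

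The theorem also determines the length of constant-query debates function by function. Let $\Len_q(f)$ be the least length of a debate for $f$ whose verifier makes $q$ queries in total to the transcript and to an error-correcting encoding of the input.

\begin{theorem*}
For every sufficiently large constant $q$ and every $f:\bits^n\to\bits$ that depends on all its variables,
\[
n+\Len_q(f)=\Theta\big(2^{DQC(f)}\big).
\]
\end{theorem*}

The lower bound here is the derandomisation argument of \cite[Theorem 14]{DQC}. The matching upper bound is new.

The proof has three steps. First, we let Alice commit to $k$ bits and later \emph{open} any one of them, using $O(k)$ bits and a test whose queries do not depend on which bit is opened. The commitment is a nested expander code, an idea taken from the relaxed locally correctable codes of Kumar and Mon \cite{KM} and Cohen and Yankovitz \cite{CY}. Their decoders test every level of the nesting and make polylogarithmically many queries. We have Alice copy out the blocks that contain the requested bit, and merge the levels into one test by applying Dinur's gap amplification \cite{Dinur} at each level in turn. The blocks shrink faster than amplification enlarges them, so the total size is linear.

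Second, we use openings to carry out cross-examination. The circuit's wiring takes $\Theta(s\log s)$ bits to describe, and routing it is the source of the logarithm in \cite{GJ}. We avoid routing by treating the relevant part of the wiring table as a commitment that nobody has to write down.

Third, we reduce many rounds to a constant number. Following Drucker \cite{Drucker}, we protect the debate with interactive coding \cite{Schulman}. We use logarithmic-length epochs and hashing, as Brakerski and Kalai do \cite{BK}, which keeps the debaters efficient and makes the encoding checkable at linear cost.

\textbf{Organisation.} Section~\ref{sec:def} gives the model and some tools from coding theory. Section~\ref{sec:amp} proves the form of gap amplification that we need. Sections~\ref{sec:open}, \ref{sec:cross} and \ref{sec:many} carry out the three steps above. Section~\ref{sec:dqc} characterises $DQC$, and Section~\ref{sec:conc} lists open problems.

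\section{Definitions}\label{sec:def}

A \emph{debate} has an input $x$, a fixed schedule of messages of fixed lengths, and a fan-in two circuit $\Phi$ that reads $x$ and the transcript. Each message belongs to Alice or to Bob, and both see $x$ and all earlier messages. Alice wins if $\Phi$ accepts. The \emph{size} of the debate is the number of gates and input wires of $\Phi$, which bounds the length of the transcript. Its \emph{winning set} is the set of inputs on which Alice has a winning strategy.

Logarithms are to base two, $|v|$ is the Hamming weight of a vector, and addition of bit strings is modulo two. For strings of equal length, $\Delta$ is relative Hamming distance. An input may be a tuple of strings, called \emph{blocks}, and then $\Delta(x,x')=\max_i\Delta(x_i,x'_i)$. We write $\Delta(x,S)$ for the distance to a set, with $\Delta(x,\emptyset)=1$.

A \emph{test} is a non-empty list of constraints, each on at most three Boolean variables. Its \emph{size} is the length of the list, and $\rej$ is the fraction of constraints that an assignment violates.

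\begin{definition}[Checkable debate]
A \emph{$(\kappa,\varepsilon)$-checkable debate} for a set $W$ is a schedule of messages together with a test on the input and transcript, such that
\begin{itemize}
\item if $x\in W$, Alice can force $\rej=0$;
\item if $\Delta(x,W)\ge\kappa$, Bob can force $\rej\ge\varepsilon$.
\end{itemize}
Its size is the length of the transcript plus the size of the test.
\end{definition}

The non-interactive components will be assignment testers \cite{DR,BGHSV}, with separate sets for completeness and soundness.

\begin{definition}[Tester]
For $0<\varepsilon\le1$, an \emph{$\varepsilon$-tester for $(Y,S)$} is a test on an input $x$ and a proof $\pi$ such that
\begin{itemize}
\item every $x\in Y$ has a proof $\pi$ with $\rej(x,\pi)=0$;
\item $\rej(x,\pi)\ge\varepsilon\,\Delta(x,S)$ for all $x$ and $\pi$.
\end{itemize}
When $S=Y$ we call it a tester for $Y$.
\end{definition}

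All our constructions run in polynomial time. So does the computation of honest proofs, given a witness whenever a nondeterministic circuit is involved.

\subsection{Some basic features of tests}\label{sec:basic}

\begin{enumerate}
\item \emph{Substitution.} A tester's guarantees hold for every input, so they remain valid when one variable fills several input positions.

\item \emph{Mixing.} Given $r$ tests of size at most $m$, repeat each list until its length is in $[m,2m)$ and concatenate. The \emph{mixture} has size at most $2rm$. If it has $\rej=\theta$, then each component has $\rej\le2r\theta$.

\item \emph{Circuits.} Let $Y$ be accepted by a nondeterministic circuit of size $m$. The \emph{gate-by-gate test} has a proof variable for each gate and witness bit, a constraint for each gate, and a constraint on the output. It is a $1/(m+1)$-tester for $Y$.
\end{enumerate}

We use three standard results.
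\begin{itemize}
\item[(F1)] There are constants $d_0$ and $\lambda_0<1$ and explicit $d_0$-regular multigraphs, on every number of vertices, whose non-trivial normalised eigenvalues are at most $\lambda_0$ in absolute value. They have constant edge expansion \cite{Dinur,HLW}.
\item[(F2)] There is an absolute $\varepsilon_0>0$ such that every $Y\subseteq\bits^N$ has an $\varepsilon_0$-tester, computable from $Y$ \cite{Dinur}. We use this only for constant $N$.
\item[(F3)] There are constants $d\ge4$ and $\gamma_1\in(0,1)$ such that, for every large enough power of two $m$, one can construct in polynomial time a bipartite graph with $m$ left vertices of degree $d$ and $m/4$ right vertices, in which every set $U$ of at most $\gamma_1m$ left vertices has at least $7d|U|/8$ neighbours \cite{CRVW}.
\end{itemize}

\subsection{Sparse parity checks}

The next two lemmas adapt the decoding arguments of Sipser and Spielman \cite{SS,Spielman}.

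Split the right vertices in (F3) so that each has degree at most $D=4d$. This preserves expansion and leaves at most $m/2$ right vertices. Let $H_m$ be the resulting parity-check matrix, padded with zero rows to have exactly $m/2$ rows. It has the following property:
\begin{equation}\label{eq:localmin}
\text{if $|e|\le\gamma_1m$ and no single flip in $e$ lowers $|H_me+\nu|$, then $|e|\le|\nu|$.}
\end{equation}
Indeed, at least $3d|e|/4$ checks receive exactly one edge from the support of $e$, and all but $|\nu|$ of these are ones of $H_me+\nu$. By local minimality, each column meets at most $d/2$ ones of $H_me+\nu$. Hence $3d|e|/4-|\nu|\le d|e|/2$, which gives (\ref{eq:localmin}). Put $\gamma_0=\gamma_1/(d+2)$.

\begin{lemma}[Error reduction]\label{lem:sparse}
There is a constant $\gamma\in(0,1/2)$ with the following property. For every power of two $m$ and every $t\ge1$ there is an explicit matrix $H_{m,t}$ with $m$ columns, at most $m/2^t$ rows and at most $D^t$ ones per row, and a polynomial-time map $\Dec$, such that
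\[
|e|,|\nu|\le\gamma^tm\quad\Longrightarrow\quad|\Dec(H_{m,t}\,e+\nu)+e|\le|\nu|.
\]
\end{lemma}

\begin{proof}
First suppose that $\sigma=H_me+\nu$ with $|e|,|\nu|\le\gamma_0m$. Start from $y=0$ and flip bits as long as this lowers $|H_my+\sigma|$. There are at most $|\sigma|\le(d+1)\gamma_0m$ flips, so $|y+e|\le\gamma_1m$ at the end. By (\ref{eq:localmin}), $|y+e|\le|\nu|$.

Take $\gamma\le\gamma_0/(2D)$ so small that (F3) applies to all powers of two that are at least $1/\gamma$. If $\gamma^tm<1$, use the matrix with no rows and $\Dec=0$. Otherwise let $H_{m,t}=H_{m/2^{t-1}}\cdots H_{m/2}H_m$. For $i<t$, the image of $e$ under the first $i$ factors has weight at most $D^i\gamma^tm\le\gamma_0m/2^i$. We can therefore undo the factors one at a time by the procedure above, and the error never exceeds $|\nu|$.
\end{proof}

A dishonest Bob need not send codewords. The next lemma lets Alice assign a meaning to anything he writes, while preventing her from misquoting him when he is honest.

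\begin{lemma}[Readings]\label{lem:read}
There is a constant $\mu>0$ and, for every $k$, an explicit systematic code $\Enc:\bits^k\to\bits^{O(k)}$ and a relation ``$y$ is a reading of $u$'' such that:
\begin{enumerate}
\item Every word $u$ has a reading.
\item If $\Delta(u,\Enc(y))\le\mu$, then $y$ is the only reading of $u$. In particular, distinct codewords are at distance greater than $\mu$.
\item The relation $u=\Enc(y)$ has circuits of size $O(k)$, and the reading relation has nondeterministic circuits of size $O(k)$. A reading and its witness can be found in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a power of two $m=O(k)$ that is at least $2k$ and large enough for (F3). Fix an information set of $\ker H_m$, which has dimension at least $k$. Let $\Enc(y)$ be the codeword that holds $y$, padded with zeros, on this set.

If $|H_mu|>\gamma_0m$, every $y$ is a reading of $u$. Otherwise, $y$ is a reading if it occupies the first $k$ information positions of some $u^*$ such that $|u+u^*|\le\gamma_0m$ and no single flip lowers $|H_mu^*|$. Greedy flipping finds such a $u^*$. Sparse matrix products and counting have linear-size circuits, so items 1 and 3 hold.

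Let $\mu=\gamma_0/d$. If $\Delta(u,\Enc(y))\le\mu$ then $|H_mu|\le\gamma_0m$, and every admissible $u^*$ has $|u^*+\Enc(y)|\le\gamma_1m$. Now (\ref{eq:localmin}) with $\nu=0$ gives $u^*=\Enc(y)$.
\end{proof}

\section{Amplifying Testers}\label{sec:amp}

Dinur \cite[Section 9]{Dinur} showed how to amplify testers with $Y=S$. Her argument also works when the sets differ. Since we depend on this, we give the proof, using walks of random length as Radhakrishnan does \cite{Rad}.

\begin{lemma}[Amplification]\label{lem:amp}
For every $r$ there are $\rho,c>0$ such that any $\varepsilon$-tester of size $m$ for $(Y,S)$, with $N$ input bits in at most $r$ blocks, can be converted into a $\rho$-tester for $(Y,S)$ of size at most $(2/\varepsilon)^c(m+N)$.
\end{lemma}

In particular, a set with a nondeterministic circuit of size $m$ has a $\rho$-tester of size $\poly(m)$.

\begin{proof}
It suffices to obtain a $\min\{2\varepsilon,\rho\}$-tester of size $O(m+N)$ and iterate $\lceil\log(1/\varepsilon)\rceil$ times. Let $t$ be a constant to be chosen. Implied constants in this proof depend on $r$ but not on $t$, unless marked $O_t$.

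\emph{A constraint graph.} Put $M=\max\{m,N,t\}$. Take the list of constraints and, for each input block, the list of its positions. Repeat each list until its length is in $[M,2M)$, and make every entry a vertex. A label in $\bits^3$ assigns values to the variables of a vertex.

For each variable, join the vertices containing it by an expander from (F1), whose edges require agreement on that variable. Give each constraint vertex a loop requiring that its label satisfy the constraint. Add unconstrained loops to make the graph regular, and an unconstrained expander on all the vertices. The graph has constant degree, and its non-trivial eigenvalues are bounded by a constant $\lambda<1$. We count edges with their direction.

Suppose a labelling $\sigma$ violates a fraction $\phi$ of the edges. Assign each variable its majority value, and let $x_\sigma$ be the input part of this assignment. By edge expansion, only an $O(\phi)$ fraction of labels disagree with the assignment or violate their loop. The assignment therefore has $\rej=O(\phi)$ in the original test, and
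\begin{equation}\label{eq:majority}
\Delta(x_\sigma,S)=O(\phi/\varepsilon).
\end{equation}

\emph{Walks.} The new proof gives, for each vertex $a$, an \emph{opinion} $\omega_a$ that labels all vertices within distance $t$ of $a$. There are two checks.
\begin{itemize}
\item Choose $\ell\in\{1,\dots,2t-1\}$ and a walk $v_0,\dots,v_\ell$ uniformly. For every step $k$ with $k-1<t$ and $\ell-k<t$, check that $\omega_{v_0}(v_{k-1})$ and $\omega_{v_\ell}(v_k)$ satisfy the $k$th edge.
\item Choose a vertex $v$, a length in $\{0,\dots,t-1\}$, and a walk of that length from $v$, all uniformly. Let $a$ be its end. If $v$ is an input position, check that $\omega_a(v)$ agrees with $x$ there.
\end{itemize}
Truthful opinions pass both checks. For arbitrary opinions let $\theta_1,\theta_2$ be the failure probabilities. Let $\sigma(v)$ be the most likely value of $\omega_a(v)$ in the second experiment, given $v$. It has probability at least $1/8$. With $\phi$ as above, it follows that $\Delta(x,x_\sigma)=O(\theta_2+\phi)$.

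We claim that $\theta_1=\Omega(\min\{t\phi,1\})$. Assume $\phi>0$, and choose a set $F$ of violated edges whose density $\psi$ is between $\frac12\min\{\phi,1/t\}$ and $\min\{\phi,1/t\}$. Let $Z$ count the checked steps whose edge is in $F$ and whose two labels agree with $\sigma$. Each pair $(k-1,\ell-k)\in\{0,\dots,t-1\}^2$ arises from exactly one pair $(\ell,k)$. Given the $k$th edge, the two remaining parts of the walk are independent random walks from its ends. Therefore
\[
\mathbb E Z\ge\frac{t^2}{2t-1}\cdot\frac{\psi}{64}\ge\frac{t\psi}{128}.
\]
Two steps at distance $h\ge1$ both lie in $F$ with probability at most $\psi^2+\lambda^{h-1}\psi$. Since $t\psi\le1$, this gives $\mathbb EZ^2=O(t\psi)$. Hence $\theta_1\ge\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2=\Omega(t\psi)$, as claimed.

If $t\phi\ge1$ then $\theta_1=\Omega(1)$. Otherwise $\phi=O(\theta_1/t)$, and (\ref{eq:majority}) gives $\Delta(x,S)=O(\theta_2+\theta_1/(t\varepsilon))$. In both cases
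\[
\theta_1+\theta_2=\Omega(\min\{t\varepsilon,1\})\cdot\Delta(x,S).
\]

\emph{Returning to bits.} Write each opinion in the Hadamard code. A check now concerns two codewords, or one codeword and one input bit. Replace it by the tester from (F2) for the encoded pairs that pass it, repeating the two blocks to equal length. Repeat these testers to a common size, and mix the two kinds of check. The resulting test has size $O_t(M)$.

Given any proof, decode each opinion to a nearest codeword. Whenever the decoded check fails, its two blocks are at distance at least $1/4$ from every passing pair, so its tester has $\rej\ge\varepsilon_0/8$. We have thus built a $\rho\min\{t\varepsilon,1\}$-tester, with $\rho$ independent of $t$. Take $t\ge2/\rho$.
\end{proof}

\section{Opening a Commitment}\label{sec:open}

A deterministic cross-examiner reads an address and then looks at that address. The following lemma achieves the same effect with a fixed test of linear size.

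\begin{lemma}[Opening Lemma]\label{lem:open}
Fix $\kappa>0$. There is $\varepsilon>0$ such that for every $k$ one can construct a systematic encoding $\Com:\bits^k\to\bits^n$ with $n<4k$, a polynomial-time map $\Val:\bits^n\to\bits^k$, and a test $\Open(w,p,\pi)$ of size $O(k)$, with the following properties.
\begin{enumerate}
\item For every $a\in\bits^k$ and $i\in[k]$, some $\pi$ satisfies all constraints of $\Open(\Com(a),\Enc(i,a_i),\pi)$.
\item If $\Delta(w',w)$, $\Delta(p,\Enc(i,b))$ and $\rej(w',p,\pi)$ are all at most $\varepsilon$, then $b=\Val(w)_i$.
\item For every $w$, the string $\Val(w)$ differs from the systematic part of $w$ in at most $\kappa k$ positions.
\end{enumerate}
\end{lemma}

\noindent\textbf{Remarks:} Items 1 and 2 imply that $\Val(\Com(a))=a$. The test does not certify that $w$ is close to a codeword. It is enough that every word, however malformed, binds Alice to one value at each address.

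\subsection{The commitment}

Let $\delta=\min\{\gamma^3,\mu,\kappa/16\}$. Let $K\ge3$ be an integer constant, which we choose at the end. Let $n_0=n$ be the least power of two that is at least $2k$, and put
\[
R_j=\min\{2^{K(j+1)},n_j\},\qquad n_{j+1}=n_j/R_j,\qquad\delta_j=\delta^{j+1},\qquad\eta_j=\delta_{j+1}n_{j+1}/2 .
\]
Let $L$ be the first index with $n_{L+1}=1$. Then $n_j=n\,2^{-Kj(j+1)/2}$ for $j\le L$, and $L=O(\sqrt{\log n})$.

A \emph{level-$j$ word} $v$ has length $n_j$. For $j\le L$ it consists of $R_j$ words $v[1],\dots,v[R_j]$ of level $j+1$. The last $\lfloor R_j/2^{j+3}\rfloor$ of these are \emph{parity parts}, and the others are \emph{data parts}. The parity parts occupy $\lfloor n_j/2^{j+3}\rfloor$ positions. Let $H^{(j)}$ be the matrix $H_{n_j,j+3}$, with its columns permuted so that those in the parity positions span the column space. This is possible by the bound on its number of rows.

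A \emph{data position} of a level-$0$ word is a bit reached by entering a data part at every level. There are at least $n\prod_j(1-2^{-j-3})\ge3n/4\ge k$ of them. Let $\beta_0(i),\dots,\beta_L(i)$ be the parts entered on the way to the $i$th data position. These are the digits of $i$ in a mixed radix, so they have circuits of size $\polylog(n)$.

To form $\Com(a)$, place $a$ in the first $k$ data positions and zeros in the others. Then work from level $L$ up to level $0$. In each level-$j$ word $v$ reached through data parts, set the parity parts so that $H^{(j)}v=0$.

We now define exact openings $Y_j$ and approximate openings $S_j$. Both are sets of pairs $(v,p)$, where $v$ is a level-$j$ word and $p=\Enc(i,b)$ for some $i\in[k]$ and bit $b$. The sets $Y_{L+1}=S_{L+1}$ consist of the pairs with $v=b$. For $j\le L$:
\begin{itemize}
\item $(v,p)\in Y_j$ if $H^{(j)}v=0$ and $(v[\beta_j(i)],p)\in Y_{j+1}$.
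\item $(v,p)\in S_j$ if $|H^{(j)}v|\le\eta_j$ and $(u,p)\in S_{j+1}$ for some $u$ with $\Delta(u,v[\beta_j(i)])\le\delta_{j+1}/2$.
\end{itemize}
By construction, $(\Com(a),\Enc(i,a_i))\in Y_0$.

\subsection{Approximate openings are binding}

\begin{lemma}\label{lem:bind}
There are polynomial-time maps $\Cor_j$ on level-$j$ words, for $0\le j\le L+1$, such that for every $w$:
\begin{enumerate}
\item $\Delta(w,\Cor_j(w))\le2\sum_{h=j}^{L}\delta_h$.
\item If $(v,\Enc(i,b))\in S_j$ and $\Delta(v,w)\le\delta_j$, then $\Cor_j(w)[\beta_j(i)]\cdots[\beta_L(i)]=b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Cor_{L+1}$ be the identity, for which both claims hold. For $j\le L$, compute $e=\Dec(H^{(j)}w)$, and replace it by $0$ if $|e|>2\delta_jn_j$. Put $w^\circ=w+e$, and obtain $\Cor_j(w)$ by applying $\Cor_{j+1}$ to every part of $w^\circ$. Item 1 follows by induction.

Let $v$ be as in item 2. We have $H^{(j)}w=H^{(j)}(w+v)+H^{(j)}v$, and both $w+v$ and $H^{(j)}v$ have weight at most $\delta_jn_j\le\gamma^{j+3}n_j$. Lemma~\ref{lem:sparse} gives
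\[
|\Dec(H^{(j)}w)+w+v|\le\eta_j .
\]
Thus $e$ was not replaced, and $|w^\circ+v|\le\eta_j$. Even if all these differences fall in the part $\beta=\beta_j(i)$, we have $\Delta(w^\circ[\beta],v[\beta])\le\delta_{j+1}/2$. The word $u$ in the definition of $S_j$ is therefore within $\delta_{j+1}$ of $w^\circ[\beta]$, and the induction hypothesis applies.
\end{proof}

\subsection{A tester of linear size}

Let $\rho$ be the constant of Lemma~\ref{lem:amp} for three blocks.

\begin{lemma}\label{lem:linear}
For a suitable constant $K$, there is a $\rho$-tester for $(Y_0,S_0)$ of size $O(n)$.
\end{lemma}

\begin{proof}
Until $K$ is chosen, implied constants may depend on $\delta$ but not on $K$.

\emph{One level.} Consider triples $(v,u,\Enc(i,b))$, where $v$ has level $j$ and $u$ has level $j+1$. Let $Y'_j$ contain those with $H^{(j)}v=0$ and $u=v[\beta_j(i)]$. Let $S'_j$ contain those with
\[
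|H^{(j)}v|\le\eta_j\qquad\text{and}\qquad\Delta(u,v[\beta_j(i)])\le\delta_{j+1}/4.
\]
To test an input $(v,u,p)$, introduce a proof string $\beta$ of $\log R_j$ bits and mix three tests:
\begin{itemize}
\item a $\rho$-tester of size $\polylog(n)$, applied to $(p,\beta)$, for the set of pairs $(\Enc(i,b),\beta_j(i))$;
\item the concatenation, over the rows of $H^{(j)}$, of gate-by-gate tests that the row has product zero with $v$;
\item the concatenation, over the positions of $u$, of gate-by-gate tests that $u$ and $v[\beta]$ agree there.
\end{itemize}
The second has $O(D^{j+3}n_j)$ constraints, and is omitted if there are no rows. The third has $O(R_jn_{j+1})$ constraints, since selecting one of $R_j$ bits takes $O(R_j)$ gates. Inputs in $Y'_j$ can satisfy all three.

Suppose the mixture has $\rej=\theta$, with $6\theta/\rho<1/\log R_j$. The first test shows that $p$ is within $6\theta/\rho$ of some $\Enc(i,b)$, and that $\beta=\beta_j(i)$ exactly. Each violated row, and each disagreement between $u$ and $v[\beta]$, accounts for a separate violated constraint. Hence
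\[
|H^{(j)}v|=O(\theta D^{j+3}n_j)\qquad\text{and}\qquad\Delta(u,v[\beta_j(i)])=O(\theta R_j).
\]
So $(v,u,\Enc(i,b))\in S'_j$ whenever $\theta$ is below a threshold $2^{-O(K(j+1))}$. The mixture is therefore a $2^{-O(K(j+1))}$-tester for $(Y'_j,S'_j)$. By Lemma~\ref{lem:amp} there is a $\rho$-tester $\Lambda_j$ for this pair, of size at most
\[
m_j=2^{O(K(j+1))}\big(n_j+\polylog(n)\big).
\]

\emph{Joining the levels.} We build $\rho$-testers $G_j$ for $(Y_j,S_j)$, starting with a tester $G_{L+1}$ of size $\polylog(n)$. On input $(v,p)$, mix $\Lambda_j$ on $(v,u,p)$ with $G_{j+1}$ on $(u,p)$, treating $u$ as part of the proof. Completeness is immediate.

Suppose this mixture has $\rej=\theta$, and that $\tau=4\theta/\rho$ is less than $\delta_{j+1}/8$. Then $(v,u,p)$ is within $\tau$ of some $(v',u',p')\in S'_j$, and $(u,p)$ is within $\tau$ of some $(u'',p'')\in S_{j+1}$. The codewords $p'$ and $p''$ are within $2\tau\le\mu$ of each other, so both equal the same $\Enc(i,b)$. Moreover,
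\[
\Delta(u'',v'[\beta_j(i)])\le2\tau+\delta_{j+1}/4\le\delta_{j+1}/2 .
\]
Thus $(v',p')\in S_j$, and $\Delta((v,p),S_j)\le\tau$. It follows that the mixture is a $(\rho\delta_{j+1}/32)$-tester for $(Y_j,S_j)$. Amplify it to obtain $G_j$.

The quantity $\rho\delta_{j+1}/32$ does not depend on $K$; this is why we amplified $\Lambda_j$ separately. So the size $g_j$ of $G_j$ satisfies
\[
g_j\le2^{A(j+1)}(m_j+g_{j+1})
\]
for an integer $A\ge2$ that is independent of $K$.

\emph{The total size.} Choose $K=2A$. When the recurrence is unrolled, $m_j$ is multiplied by
\[
2^{A(j+1)(j+2)/2}=2^{A(j+1)}\sqrt{n/n_j}.
\]
Absorbing $g_{L+1}$ into $m_L$, we obtain
\[
g_0\le\sum_{j=0}^{L}2^{O(j+1)}\Big(n\,2^{-Aj(j+1)/2}+\sqrt n\,\polylog(n)\Big)
\le O(n)+2^{O(\sqrt{\log n})}\sqrt n=O(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
Let $\Open=G_0$, let $\Val(w)$ consist of the first $k$ data positions of $\Cor_0(w)$, and let $\varepsilon=\rho\delta/2$. Item 1 is the completeness of $G_0$.

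In item 2, $(w',p)$ is within $\delta/2$ of some $(v,p')\in S_0$. Then $\Delta(v,w)\le\delta$ and $\Delta(p',\Enc(i,b))\le\delta\le\mu$. So $p'=\Enc(i,b)$, and Lemma~\ref{lem:bind} gives $b=\Val(w)_i$.

For item 3, $\Cor_0$ changes at most $4\delta n\le\kappa k$ positions.
\end{proof}

\section{Cross-Examination with Constantly Many Queries}\label{sec:cross}

From now on $\kappa>0$ and the number of input blocks are fixed. The gap $\varepsilon>0$ and the implied constants depend on them, but not on $s$.

\subsection{Three messages}

Alice will commit to the values of all wires, Bob will name a gate, and Alice will open its three wires. The difficulty is to check that these really are the wires of that gate, since the table of all gates has $\Theta(s\log s)$ bits. We cut the table into $\Theta(\log s)$ pieces. With so few pieces, a short string can supply the commitment to any one of them.

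\begin{theorem}\label{thm:three}
If $W$ has a nondeterministic circuit of size $s$, then $W$ has a $(\kappa,\varepsilon)$-checkable debate of size $O(s)$ with three messages, by Alice, Bob and Alice. Bob writes $O(\log s)$ bits. Both honest strategies run in polynomial time, with Alice given a witness.
\end{theorem}

\begin{proof}
Repeat each input block until its length is in $[s,2s)$, and add gates checking that the copies agree. In the final test the copies are filled by the same variables. After padding and renaming $s$, we may assume the following, for some constant $\kappa'>0$. The number $s$ is a large power of two. There are $s$ wires, and $s$ constraints on three wires each, which express an accepting computation. Every $x$ with $\Delta(x,W)\ge\kappa$ differs in at least $\kappa's$ positions from the input part of every satisfying assignment. We use the Opening Lemma with parameter $\kappa'/2$, and write $\varepsilon_1$ for its constant.

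\emph{The table.} Describe a constraint by a \emph{row} of $B=3\log s+8$ bits, giving three wire indices and a truth table. Every $B$-bit string describes some constraint. Let $R$ be the largest power of two that is at most $\zeta\log s$, for a small constant $\zeta>0$. Divide the $s$ rows into $R$ consecutive groups of equal size, and let $M_g$ be the concatenation of group $g$. It has $sB/R=O(s)$ bits.

For a position $z$ in the commitment of such a string, define its \emph{pattern}
\[
P(z)=\big(\Com(M_1)_z,\dots,\Com(M_R)_z\big)\in\bits^R .
\]
A function $\chi:\bits^R\to\bits$ defines a word $\chi\circ P$, whose $z$th bit is $\chi(P(z))$. If $\chi_g$ is projection to coordinate $g$, then
\[
\chi_g\circ P=\Com(M_g).
\]
Let $\chi^+$ be the string that lists the value of $\chi$ on each pattern $\lceil2^R\varphi\rceil$ times, where $\varphi$ is the fraction of positions having that pattern. Its length is at most $2^{R+1}$, and so
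\begin{equation}\label{eq:pattern}
\Delta(\chi\circ P,\chi_g\circ P)\le2\Delta(\chi^+,\chi_g^+).
\end{equation}

\emph{The debate.} Alice writes a word $w$, meant to be the commitment to the wire values. Bob writes a word $u$, meant to be $\Enc(c,m)$ for a constraint number $c\in[s]$ and its row $m$. Alice then writes words $p_1,\dots,p_4$, the truth table of a function $\chi$, and the proofs required below.

Let $Q$ be the set of tuples $(u,p_1,\dots,p_4,\chi^+)$ for which there are a reading $(c,m)$ of $u$, an index $t\in[B]$ and bits $b_1,\dots,b_4$ such that:
\begin{itemize}
\item $\chi^+=\chi_g^+$, where $g$ is the group containing row $c$;
\item $p_l=\Enc(i_l,b_l)$ for $l\le3$, where $i_1,i_2,i_3$ are the wires named in $m$;
\item $p_4=\Enc(i_4,b_4)$, where $i_4$ is the position in $M_g$ of bit $t$ of row $c$;
\item either $(b_1,b_2,b_3)$ satisfies the constraint $m$, or $b_4\ne m_t$.
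\end{itemize}
The last condition says that Alice either answers the challenge or shows that Bob misquoted the table. The set $Q$ has a nondeterministic circuit of size $\poly(2^R,\log s)$. For small enough $\zeta$, Lemma~\ref{lem:amp} gives it a $\rho$-tester of size $O(s)$, where $\rho$ is now the constant for six blocks.

The verifier's test is the mixture of six tests:
\begin{itemize}
\item the tester for $Q$;
\item $\Open(w,p_l,\pi_l)$ for $l=1,2,3$;
\item $\Open(\chi\circ P,p_4,\pi_4)$;
\item the list of equalities between the bits of $x$ and the corresponding systematic positions of $w$.
\end{itemize}
The patterns depend only on the circuit, so each bit of $\chi\circ P$ or $\chi^+$ is a fixed bit of the transcript. The total size is $O(s)$.

\emph{Completeness.} Alice writes $w=\Com(a)$ for a satisfying assignment $a$ extending $x$. She computes a reading $(c,m)$ of Bob's message, writes $\chi_g$, and opens the three wires named in $m$. If $m$ is row $c$, their values satisfy it, and she opens any bit of that row. Otherwise she opens a bit at which row $c$ differs from $m$. She can then satisfy all six tests.

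\emph{Soundness.} Suppose $\Delta(x,W)\ge\kappa$. If at least $\kappa's/2$ of the equalities fail, then $\rej\ge\kappa'/24$ whatever happens next. Otherwise the input part of $a=\Val(w)$ differs from $x$ in fewer than $\kappa's$ positions, so $a$ violates some constraint $c$. Bob writes $\Enc(c,m)$, where $m$ is row $c$.

Choose $\varepsilon\le\kappa'/24$ so that $\tau=12\varepsilon/\rho$ is at most $\min\{\mu,\varepsilon_1/2\}$. Suppose Alice achieves $\rej<\varepsilon$. Then each opening test has $\rej\le\varepsilon_1$, and $(u,p_1,\dots,p_4,\chi^+)$ is within $\tau$ of a member of $Q$. By Lemma~\ref{lem:read}, the reading used by this member is Bob's pair $(c,m)$. Let $t,b_1,\dots,b_4$ be its other data.

The Opening Lemma gives $b_l=a_{i_l}$ for $l\le3$, so $(b_1,b_2,b_3)$ violates $m$. By (\ref{eq:pattern}), $\chi\circ P$ is within $\varepsilon_1$ of $\Com(M_g)$. Hence the Opening Lemma also gives $b_4=(M_g)_{i_4}=m_t$. This contradicts the last condition defining $Q$.
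\end{proof}

\noindent\textbf{Remark on the number of messages.} Removing Alice's last message would give linear-length PCPs. Given such a two-message debate, replace each constraint by the requirement that it hold for all values of Bob's bits. This preserves perfect completeness and the gap, and leaves a test on Alice's message alone.

\subsection{A constant number of messages}

\begin{corollary}\label{cor:const}
Fix $r$. The winning set $W$ of a debate of size $s$ with $r$ messages has a $(\kappa,\varepsilon)$-checkable debate of size $O(s)$ with at most $r+4$ messages. The honest strategies run in polynomial time given oracle access to optimal strategies for the original debate.
\end{corollary}

\begin{proof}
Alice first writes $u_0$, meant to be $\Enc(x)$. The players then write $u_1,\dots,u_r$, meant to encode the original messages. Let $W^*$ contain the tuples $(x,u_0,\dots,u_r)$ such that $u_0=\Enc(x)$ and $\Phi$ accepts some $(x,y_1,\dots,y_r)$ in which
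\begin{itemize}
\item $u_i=\Enc(y_i)$ for each message of Alice, and
\item $y_i$ is a reading of $u_i$ for each message of Bob.
\end{itemize}
This set has a nondeterministic circuit of size $O(s)$. We finish with the debate of Theorem~\ref{thm:three} for $W^*$, using distance parameter $\min\{\kappa,\mu\}$.

If $x\in W$, Alice responds to a reading of each of Bob's messages and reaches $W^*$.

Suppose $\Delta(x,W)\ge\kappa$. Bob takes a reading $x'$ of $u_0$, and plays optimally for $x'$ against readings of Alice's messages. Suppose the resulting tuple is at distance less than $\min\{\kappa,\mu\}$ from a member of $W^*$. By Lemma~\ref{lem:read}, that member has input $x'$, and its $y_i$ are the messages that Bob read or sent. So Alice beat optimal play on $x'$, and $x'\in W$. But $\Delta(x,x')<\kappa$, a contradiction.
\end{proof}

\section{Debates with Many Rounds}\label{sec:many}

With many rounds, encoding each message separately is not enough. A typical message is a tiny fraction of the transcript, so Alice could replace it unnoticed in her final proof. We need a form of the debate in which Bob still wins after a constant fraction of the transcript has been rewritten.

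\begin{theorem}\label{thm:main}
Given a debate of size $s$ with winning set $W$, one can construct in polynomial time a $(\kappa,\varepsilon)$-checkable debate for $W$ of size $O(s)$.

Given oracle access to optimal strategies for the original debate, Alice can achieve her guarantee in polynomial time. Bob can achieve his in randomised polynomial time, except with probability $2^{-s}$.
\end{theorem}

The first theorem of the introduction follows. Hard-wire the input into $\Phi$ and add an unused one-bit input, so that $W$ is either $\bits$ or empty. Pad the test to a power of two, and check the constraints along an expander walk of constant length \cite{HLW}. This takes $\log s+O(1)$ coins and $O(1)$ queries.

\subsection{Rewinding}

The players will keep the original debate on a stack, which Bob may push or pop. Popping an empty stack does nothing. We use the standard potential argument of interactive coding \cite{Schulman} in the following form.

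\begin{lemma}\label{lem:rewind}
Let $\sigma_0,\dots,\sigma_N$ be stacks, with $\sigma_0$ empty and each obtained from its predecessor by one push or pop. Let $F_0\subseteq\dots\subseteq F_N$ be non-empty sets of stacks, each closed under taking prefixes. Call step $t$ \emph{helpful} if it is a pop and $\sigma_{t-1}\notin F_{t-1}$, or a push and $\sigma_t\in F_t$. If at most $N/4$ steps are unhelpful, then $\sigma_N$ has a prefix in $F_N$ of height at least $N/2$.
\end{lemma}

\begin{proof}
Let $p_t$ be the height of the longest prefix of $\sigma_t$ in $F_t$. The potential $2p_t-\mathrm{height}(\sigma_t)$ starts at zero and never exceeds $p_t$. A helpful step raises it by at least one, and any step lowers it by at most one.
\end{proof}

By padding, assume that $s$ is large and that the original debate has $s$ rounds, each a \emph{pair} consisting of a bit of Bob followed by a bit of Alice. Extend both strategies by playing $0$ after round $s$. Put $h=\lceil\log s\rceil$ and $M=2\lceil s/h\rceil$, so that $M+1\le2^h$ and $2s\le Mh=O(s)$.

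\subsection{Protecting $h$ rounds}

Identify $\bits^3$ with an additive subgroup of $\mathbb F_{2^{12}}$. Coefficients $c_0,\dots,c_{2h-1}$ in this field assign to a sequence $m_1,m_2,\ldots\in\bits^3$ the \emph{check symbols} $\sum_{i\le t}c_{t-i}m_i$. We require the tree code property \cite{Schulman}: if two sequences first differ at step $j$, then for every $t$ with $j\le t\le2h$, their check symbols differ on more than half of $[j,t]$.

For random coefficients and a fixed difference of length $\ell$ with non-zero first entry, the $\ell$ differences of check symbols are independent and uniform. So the property fails with probability at most $\sum_{\ell\ge1}8^\ell2^\ell2^{-6\ell}=1/3$. Exhaustive search finds suitable coefficients in time $2^{O(h)}=\poly(s)$.

A \emph{record} has $2h$ steps. In step $t$, Bob writes two bits, which mean ``push $0$'', ``push $1$'' or (for the other two values) ``pop''. Alice then writes a bit and a field element. Let $m_t$ consist of Bob's two bits and Alice's bit. The record, or a prefix of it, is \emph{valid} if its field elements are the check symbols of the $m_t$.

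A record operates an initially empty \emph{inner stack}. A push adds the pair formed by Bob's chosen bit and Alice's bit. If the final height is at least $h$, the \emph{outcome} of the record is its bottom $h$ pairs, which we call a \emph{segment}. Otherwise the outcome is ``pop''.

Fix a strategy for Bob in the original debate. A sequence of pairs is \emph{faithful} if all of Bob's bits follow this strategy.

\begin{lemma}\label{lem:inner}
Let $\sigma$ be a faithful sequence. Bob can play a record, in polynomial time, so that every valid record differing from it in at most a $1/20$ fraction of the steps has as its outcome a segment $o$ with $\sigma o$ faithful.
\end{lemma}

\begin{proof}
Call two records of length $t$ \emph{close} if they differ on at most a quarter of every interval $[j,t]$. By the tree code property, at most one valid record of length $t$ is close to a given one.

After $t$ steps, Bob searches exhaustively for a valid record close to the actual one. If there is none, he pops. Otherwise let $\tau$ be its inner stack. If $\sigma\tau$ is faithful he pushes the next bit of his strategy, and if not he pops.

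Let $T'$ be a valid record that differs from the actual record in $E\le2h/20$ steps. There are at most $4E$ times $t$ at which their prefixes are not close. To see this, take the last such time, remove an interval ending there on which more than a quarter of the steps differ, and repeat to its left.

If the prefixes of length $t$ are close and the two records agree at step $t+1$, then that step of $T'$ is helpful for the set $\{\tau:\sigma\tau\text{ is faithful}\}$. So at most $5E\le2h/4$ steps are unhelpful, and Lemma~\ref{lem:rewind} applies.
\end{proof}

\subsection{Protecting the whole debate}

Regard segments as elements of a field $\mathbb K$ of size $2^{130h}$. The \emph{hash} of a stack of segments $(o_1,\dots,o_l)$ at a point $\xi\in\mathbb K$ is $\xi^l+o_1\xi^{l-1}+\dots+o_l$. Distinct stacks of height at most $M$ have the same hash at no more than $M$ points.

The protected debate runs as follows.
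\begin{enumerate}
\item Alice writes $u_0$, meant to be $\Enc(x)$.
\item Bob writes $u_1$, meant to be $\Enc(\xi)$ for a \emph{seed} $\xi=(\xi_1,\dots,\xi_M)\in\mathbb K^M$.
\item There are $M$ \emph{epochs}. In each, the players write a record, and Alice then writes a \emph{summary} of $\Theta(h)$ bits.
\end{enumerate}
The total length is $O(s)$. The outcomes $o_1,\dots,o_M$ of the records operate an initially empty \emph{outer stack}: a segment is pushed, and the outcome ``pop'' pops. Let $\sigma_e$ be the outer stack after epoch $e$.

Write $T$ for the concatenation of the epochs. Let $W'$ contain the tuples $(x,u_0,u_1,T)$ such that, for some reading $\xi$ of $u_1$:
\begin{itemize}
\item $u_0=\Enc(x)$, and every record is valid;
\item summary $e$ is $\Enc(o_e,z_e)$, where $z_e$ is the hash of $\sigma_e$ at $\xi_e$;
\item either $\sigma_M$ has fewer than $M/2$ segments, or $\Phi$ accepts $x$ with the first $s$ pairs of $\sigma_M$.
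\end{itemize}

\begin{lemma}\label{lem:outer}
There is a constant $\kappa'>0$ such that Alice can force the tuple into $W'$ if $x\in W$, and Bob can force it to distance at least $\kappa'$ from $W'$ if $\Delta(x,W)\ge\kappa$. The strategies are efficient in the sense of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
If $x\in W$, Alice fixes a reading of $u_1$ and writes $u_0$, the check symbols and the summaries correctly. She answers each push by her winning strategy, applied to the outer stack followed by the inner stack. The stacks always hold a play consistent with that strategy, so the tuple is in $W'$.

\emph{Bob's strategy.} Bob takes a reading $x'$ of $u_0$, and faithfulness refers to his optimal strategy for $x'$. He sends the encoding of a random seed. He keeps a list of faithful stacks of segments, and a \emph{guess} that is either a member of the list or ``none''. Initially the list contains only the empty stack, which is also his guess.

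If his guess is ``none'', he pops throughout the next record. If it is a stack $\sigma$, he plays the record by Lemma~\ref{lem:inner}. He then takes a reading $(o,z)$ of the summary. If his guess was a stack $\sigma$, and $o$ is a segment with $\sigma o$ faithful, he adds $\sigma o$ to the list. Let $F_e$ be the list after epoch $e$; it is closed under prefixes. His new guess is a member of $F_e$ with hash $z$ at $\xi_e$, or ``none'' if there is no such member.

\emph{Few collisions.} A \emph{history} specifies a sequence of outcomes, and hence of outer stacks $\sigma_e$, and a sequence of lists $F_e$. Each list is obtained from the previous one by adding at most one stack, which extends a member by one segment. There are at most $2^{6hM}$ histories.

Epoch $e$ of a history is a \emph{collision} if $\sigma_e$ has the same hash at $\xi_e$ as some different stack in $F_e$. For a fixed history these events are independent, and each has probability at most $M(M+1)/|\mathbb K|\le2^{-128h}$. So the probability that some history has at least $M/16$ collisions is at most
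\[
2^{6hM}\cdot2^M\cdot2^{-8hM}\le2^{-s}.
\]
Assume that no history does. This is a property of the seed alone, so an unbounded Bob can ensure it.

\emph{Soundness.} Let $\kappa'\le\min\{\kappa,\mu\}$, and suppose that $(x'',u'_0,u'_1,T')\in W'$ is at distance less than $\kappa'$ from the actual tuple. By Lemma~\ref{lem:read}, $x''=x'$ and the only reading of $u'_1$ is Bob's seed. Since $\Delta(x,x')<\kappa$, we have $x'\notin W$.

Call an epoch \emph{damaged} if its two records differ in more than a $1/20$ fraction of the steps, or its two summaries are at distance more than $\mu$. Records and summaries both have length $\Theta(h)$. So for a small enough constant $\kappa'$, at most $M/16$ epochs are damaged.

Consider the history formed by the outer stacks $\sigma_e$ of $T'$ and Bob's actual lists $F_e$. Suppose epoch $e$ is undamaged and, if $e>1$, epoch $e-1$ is neither damaged nor a collision. Then Bob's guess at the start of epoch $e$ is $\sigma_{e-1}$ if this stack is in $F_{e-1}$, and is ``none'' otherwise.

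In the first case, Lemma~\ref{lem:inner} shows that $T'$ pushes a segment and that $\sigma_e$ is faithful. Bob reads this segment correctly from the summary, so $\sigma_e\in F_e$. In the second case, the record in $T'$ has at most $h/10$ pushes, so its outcome is ``pop''. In both cases the epoch is helpful.

Thus at most $3M/16$ epochs are unhelpful. By Lemma~\ref{lem:rewind}, $\sigma_M$ has a faithful prefix of $M/2$ segments, which contains at least $s$ pairs. Since $x'\notin W$, the circuit $\Phi$ rejects this play. This contradicts membership in $W'$.
\end{proof}

\begin{lemma}\label{lem:four}
The set $W'$ is the winning set of a debate of size $O(s)$ with four messages. Winning strategies run in polynomial time, with Alice given a suitable reading of $u_1$ and its witness.
\end{lemma}

\begin{proof}
The four messages are as follows.
\begin{enumerate}
\item Alice writes a reading $\xi$ of $u_1$ with its witness. For every epoch $e$ she writes its outcome $o_e$, the hash $z_e$, and the height $l_e$ of the outer stack.
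\item Bob names an epoch $e$.
\item Alice writes the segments of $\sigma_e$, the epoch $e_i$ at which its $i$th segment was pushed, and the intermediate values of Horner's rule for its hash.
\item Bob names an index $i$ and an epoch $e'$.
\end{enumerate}
Each list is padded to $M$ entries of $O(h)$ bits, so the length is $O(s)$. The circuit checks that:
\begin{itemize}
\item $u_0=\Enc(x)$, and the witness for $\xi$ is correct;
\item record $e$ is valid with outcome $o_e$, summary $e$ is $\Enc(o_e,z_e)$, and $l_e$ follows from $l_{e-1}$ and $o_e$, where $l_0=0$;
\item if $i\le l_e$, then $e_i\le e$, segment $i$ is $o_{e_i}$, $l_{e_i}=i$, and $l_{e'}\ge i$ in case $e_i<e'\le e$;
\item Horner's rule starts at $1$ and ends at $z_e$, and its $i$th step is correct if $i\le l_e$;
\item if $e=M$, the stated stack satisfies the last condition defining $W'$.
\end{itemize}
The first and last checks have size $O(s)$. The others select a constant number of entries from lists, at cost $O(Mh)$ each, and apply a circuit of size $\poly(h)$.

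On a member of $W'$, Alice wins by telling the truth. On a non-member, suppose the first check passes. If the second fails for some epoch, Bob names it. Otherwise all outcomes and heights are correct, so some hash is wrong or the final condition fails. He names the corresponding epoch. The third check holds for all $i$ and $e'$ only for the true stack, and the fourth then holds for all $i$ only for the true hash. So some choice of $i$ and $e'$ wins, and he finds it by enumeration.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Play the protected debate. Then play the checkable debate for $W'$ with distance parameter $\kappa'$, given by Lemma~\ref{lem:four} and Corollary~\ref{cor:const}. The total size is $O(s)$, and Lemma~\ref{lem:outer} gives both guarantees.
\end{proof}

\noindent\textbf{Remark on approximation.} Each constraint is a conjunction of at most eight clauses. So a quantified circuit of size $s$ reduces to a quantified 3-CNF with $O(s)$ variables and clauses, in which either the existential player can satisfy every clause or the universal player can falsify a constant fraction. Approximating this game to within a small enough constant is therefore as hard as solving quantified circuits exactly, up to a constant factor in the instance size.

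\section{Characterising Debate Query Complexity}\label{sec:dqc}

We recall the model of \cite{DQC}. Alice argues that $f(x)=0$ and Bob that $f(x)=1$. The verifier is a decision tree on the input and transcript, and the truthful player must be able to force the correct verdict. The least depth of such a tree is $DQC(f)$. The Cross-Examination Lemma \cite[Lemma 8]{DQC} says that if $f$ has a debate whose verifier is a circuit of size $m$, then $DQC(f)\le\lceil\log m\rceil+3$.

\begin{definition}
$\Len_q(f)$ is the least transcript length of a debate for $f$ with a randomised verifier that makes at most $q$ queries in total to $\Enc(x)$ and the transcript, in which the truthful player can force the correct verdict with probability at least $2/3$.
\end{definition}

\begin{theorem}\label{thm:dqc}
There is an absolute constant $q_0$ such that, for every $q\ge q_0$ and every $f:\bits^n\to\bits$ that depends on all its variables,
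\[
DQC(f)-q-O(1)\le\log\big(n+\Len_q(f)\big)\le DQC(f)+O(1).
\]
\end{theorem}

\begin{proof}
Let $\ell=DQC(f)$. An optimal tree has fewer than $2^\ell$ query nodes. Every input variable occurs in it, so $n<2^\ell$. Deleting the transcript bits that do not occur does not change the winner. We obtain a debate of size $O(2^\ell)$ with winning set $f^{-1}(0)$.

By Lemma~\ref{lem:read}, the set $W=\{\Enc(x):f(x)=0\}$ is then also the winning set of a debate of size $O(2^\ell)$. If $f(x)=1$ then $\Delta(\Enc(x),W)\ge\mu$. Apply Theorem~\ref{thm:main} and check a constant number of random constraints. This gives $\Len_{q_0}(f)=O(2^\ell)$, and hence the upper bound.

For the lower bound we follow \cite[Theorem 14]{DQC}. Put $N=n+\Len_q(f)$. The verifier is a distribution on trees of depth $q$ over $O(N)$ variables. By Hoeffding's inequality and a union bound, some $O(N)$ of these trees approximate its acceptance probability to within $1/10$ on every assignment. Their majority has a circuit of size $O(2^qN)$. Let Alice begin by writing $\Enc(x)$, and let her lose if she writes anything else; this check costs $O(n)$ gates. We now have a deterministic debate for $f$ of size $O(2^qN)$, and the Cross-Examination Lemma applies.
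\end{proof}

When the input is not encoded, even a randomised verifier needs $\log n-3$ queries for such an $f$ \cite[Theorem 13]{DQC}. This can be matched, up to an additive constant, at the same linear length.

\begin{corollary}
Every $f$ as above has a debate of length $O(2^{DQC(f)})$ and error at most $1/3$ whose verifier reads one bit of $x$ and $\log n+O(1)$ bits of the transcript.
\end{corollary}

\begin{proof}
Alice writes a word $u$, meant to be $\Enc(x)$, and Bob writes an index $i\in[n]$ in binary. The verifier reads $i$ and $x_i$, so it can answer queries to $\Enc(i,x_i)$ itself. The players then run the debate of Theorem~\ref{thm:main}, with $\kappa=\mu$, on the input $(u,\Enc(i,x_i))$ for the set
\[
\{(\Enc(y),\Enc(j,y_j)):f(y)=0,\ j\in[n]\}.
\]
This is the winning set of a debate of size $O(2^{DQC(f)})$. If $f(x)=0$, Alice reaches it by writing $\Enc(x)$. If $f(x)=1$, Bob takes a reading $x'$ of $u$ and chooses $i$ with $x'_i\ne x_i$, if there is one. A member of the set within distance $\mu$ would have $y=x'$, $j=i$ and $x'_i=x_i$. This forces $y=x$, contradicting $f(y)=0$.
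\end{proof}

\section{Conclusion}\label{sec:conc}

A randomised judge can check a debate with a constant number of queries, at a length proportional to the size of its verifier circuit. One short challenge from an opponent removes the logarithmic overhead of the best known single-prover proofs. Debate query complexity, although defined by what a deterministic judge reads, also measures how much must be written for a constant-query judge.

These are asymptotic results. The constants produced by gap amplification are far too large for practical use, and the verifier needs polynomial-time preprocessing to build its list of constraints.

\subsection*{Open Problems}

\textbf{Efficiency}
\begin{itemize}
\item \textbf{Linear work}: Our debaters write $O(s)$ bits but compute for polynomial time. Can the strategies in Theorem~\ref{thm:three} be implemented by circuits of size $O(s)$?
\item \textbf{Fast judges}: For uniform computations on encoded inputs, can the verifier run in polylogarithmic time while the length stays linear?
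\item \textbf{Explicit seeds}: Bob uses randomness only to choose the seed in Lemma~\ref{lem:outer}. Can his efficient strategy be made deterministic?
\end{itemize}

\textbf{Complexity Theory}
\begin{itemize}
\item \textbf{Two messages}: With perfect completeness, dropping Alice's reply would give linear-length PCPs. Is the problem easier with two-sided error?
\item \textbf{Preserving rounds}: Can every debate with $r$ messages be made checkable at linear length with $O(r)$ messages, with constants independent of $r$?
\end{itemize}

\end{document}
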